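# Learning a Poisson Source from One Count: The Exact Minimax Rényi Divergence of Every Order Above One

Claude

*Autonomous unpublished manuscript*

**Abstract:** Models learnt from a single Poisson count are usually judged by their expected Kullback–Leibler divergence from the source. This average hides the rare observations on which a model fails badly. We study the stronger conditional Rényi divergence of order $a>1$, which bounds an exponential moment of the same loss. If the observed and future counts have exposures $r$ and $s$, we prove that its minimax value over all Poisson rates is exactly $\frac12\log(1+as/r)$, for every $a>1$ and all $r,s>0$. The optimal model is explicit. For $a\ge2$ it is a negative binomial distribution, and it is also admissible. It follows that the smallest Kullback–Leibler divergence that can be guaranteed with probability $1-\eta$ is $\frac12\log\log(1/\eta)+O(1)$. We also show that the minimax formula fails for orders close to zero.

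**Keywords:** Poisson distribution; unreplicated data; Rényi divergence; minimax prediction; admissibility

## 1. Introduction

Some experiments yield one count and cannot be repeated. Unreplicated gene expression measurements and photon counts in short time windows are examples. A model for the next count must then be built from this one number, and we would like to know how far it can be from the source.

Tiňo [1,2] studied this question for the Bayesian model of Audic and Claverie [3] and for its extension to gamma priors. For large rates, the expected Kullback–Leibler divergence of the Audic–Claverie model approaches half a bit. An exponential prior helps at low rates, but makes the divergence grow linearly at high rates. The best published bounds known to us that hold for all rates are those of Li [4], extended to unequal exposures by Li and Komaki [5]. They place the Jeffreys prior within a factor 1.04 of the minimax expected divergence. Two questions remain:

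1. With only one observation, there is no averaging over repeated experiments. Can the upper tail of the loss be controlled as well as its mean?
2. Can such a guarantee be exactly optimal, with no remainder term and no restriction on the rate?

We answer both using the conditional Rényi divergence of order $a$. This is the batch regret of Bondaschi and Gastpar [6,7], who express its minimax value as a maximum of conditional Sibson information over priors. For finite alphabets without training data, the minimax value was found asymptotically in [8]. For Gaussian means, invariance gives an exact solution; see [9] for orders in $(0,1)$. The Poisson family has no such invariance, and the boundary at rate zero matters. We show that the minimax value is nevertheless

$$\tfrac12\log(1+as/r)\qquad\text{for every }a>1 .$$

The main step is a maximum principle. At a rate where the divergence is largest, a suitably tilted count has its generating function bounded by that of a Poisson variable. This reduces the problem to a Poisson expectation that can be evaluated.

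Section 2 recalls the earlier results and defines the criterion. Section 3 constructs the model, and Section 4 bounds its divergence. Section 5 proves minimaxity and admissibility. Section 6 treats guarantees at high confidence and orders near zero. Section 7 discusses the results. Two elementary inequalities are proved in Appendix A.

## 2. Single Count Data—Kullback–Leibler and Rényi Criteria

Logarithms are natural, and $(k)_y=\Gamma(k+y)/\Gamma(k)$. For real $z\ge0$ we write

$$P(z|\mu)=e^{-\mu}\frac{\mu^z}{\Gamma(z+1)} .$$

Note that $P(z|\mu)\le1$. We observe a count $x$ from $P(\cdot|r\lambda)$ and wish to predict an independent count $y$ from $P(\cdot|s\lambda)$. The exposures $r,s>0$ are known and the rate $\lambda>0$ is not. A *model* $Q(y|x)$ is any family of distributions over $y$ indexed by $x$.

### 2.1. Expected Kullback–Leibler Divergence

Put

$$\mathcal E_1(\lambda;Q)=E_{P(x|r\lambda)}\big[D_{KL}[P(y|s\lambda)\,\|\,Q(y|x)]\big].$$

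For $r=s=1$, let $P_R(y|x,\beta)$ be the Bayesian predictive distribution under a prior proportional to $e^{-\beta\lambda}$. The Audic–Claverie model is the case $\beta=0$.

**Theorem 1** [1] *For $r=s=1$ and $\beta\ge0$, as $\lambda\to\infty$,*

$$\mathcal E_1(\lambda;P_R)=\log\frac{\beta+2}{\beta+1}-\frac12\log2+\lambda\log\frac{(\beta+2)^2}{4(\beta+1)}+O(\lambda^{-1}).$$

The half bit obtained for $\beta=0$ is not a uniform bound. Since $P_R(0|0,0)=1/2$, the divergence tends to one bit as $\lambda\to0$.

**Theorem 2** [4] *The Bayesian predictive distribution under the Jeffreys prior has $\mathcal E_1<0.52\log(1+s/r)$ for all $\lambda$. Every model has $\sup_\lambda\mathcal E_1\ge0.5\log(1+s/r)$.*

### 2.2. Conditional Rényi Divergence

For $a>0$, $a\ne1$, put $b=a-1$ and

$$S_a(\lambda;Q)=\sum_{x,y}P(x|r\lambda)\,P(y|s\lambda)^a\,Q(y|x)^{-b},\qquad \mathcal E_a(\lambda;Q)=\frac1b\log S_a(\lambda;Q).$$

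The expected power divergence (or $\alpha$-divergence) is $(S_a-1)/(ab)$, so it ranks models in the same way as $\mathcal E_a$. In particular, $S_2-1$ is the expected $\chi^2$ divergence. For $a>1$, Jensen's inequality gives

$$E_{P(x|r\lambda)}\Big[e^{\,b\,D_{KL}[P(y|s\lambda)\|Q(y|x)]}\Big]\le S_a(\lambda;Q),\qquad\text{and hence}\qquad \mathcal E_1\le\mathcal E_a. \tag{1}$$

We assume $a>1$ everywhere except in Section 6.2.

## 3. A Tempered Model and Its Low Count Correction

Write

$$u=\frac{r}{r+as},\qquad v=1-u,\qquad \tau=-\log u,\qquad k=\frac xa+\frac12 .$$

Multiplying the Jeffreys prior $\lambda^{-1/2}$ by the tempered likelihood $P(x|r\lambda)^{1/a}$ gives a gamma distribution with shape $k$ and rate $r/a$. Averaging $P(y|s\lambda)$ over it gives the negative binomial model

$$P_T(y|x)=\frac{(k)_y}{y!}\,u^kv^y. \tag{2}$$

This is also the law at time $\tau$ of a pure birth chain that starts at $0$ and moves from $y$ to $y+1$ at rate $k+y$.

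For $a<2$ we raise these rates slightly. Put $\kappa=\max(2-a,0)/7$ and

$$\delta(z)=\begin{cases}a/2,& z=0,\\ z+a/2+2\kappa,& z\in\{1,a\},\\ z+a/2+\kappa,&\text{otherwise.}\end{cases}$$

We define $Q_a(\cdot|x)$ as the law at time $\tau$ of the pure birth chain that starts at $0$ and has rates $\delta(x+ay)/a$. The rates grow linearly, so the chain does not explode. For $a\ge2$ we have $Q_a=P_T$. The idea of treating the smallest counts separately comes from Braess and Sauer [10], who used it for multinomial estimation under Kullback–Leibler loss.

A birth chain with rates $q_j$ is in state $y$ at time $\tau$ with probability $q_0\cdots q_{y-1}\int\exp(-\sum_{j\le y}q_jt_j)$. The integral is over holding times with $t_0+\dots+t_y=\tau$. Our rates exceed those of $P_T$ by amounts in $[0,2\kappa/a]$, and so

$$Q_a(y|x)\ge u^{2\kappa/a}P_T(y|x). \tag{3}$$

## 4. Rényi Divergence of $Q_a(y|x)$ from the Poisson Source

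**Theorem 3** *For all $a>1$ and $r,s,\lambda>0$,*

$$\mathcal E_a(\lambda;Q_a)\le\frac12\log\Big(1+\frac{as}r\Big).$$

We follow the divergence as the future exposure grows. For Kullback–Leibler loss, this device expresses the prediction risk as an integral of estimation risks [11,12]. For $a>1$ the estimation loss is averaged under a tilted law that is no longer Poisson, and the maximum principle is needed to control it.

Proof: Replacing $(r,s,\lambda)$ by $(1,s/r,r\lambda)$, we may assume $r=1$. We regard $s=(e^\tau-1)/a$ as a function of $\tau\ge0$ and put $\mu=\lambda e^\tau$. Then $\lambda=u\mu$ and $s\lambda=v\mu/a$.

*Step 1: Factorization.* Let

$$W(x,y)=u^{b/2}P(x|\lambda)P(y|s\lambda)^aQ_a(y|x)^{-b}.$$

We must show that $\sum_{x,y}W(x,y)\le1$. With $z=x+ay$,

$$W(x,y)=\nu(x,y)P(z|\mu),\qquad \nu(x,y)=\frac{u^{x+b/2}(v/a)^{ay}\,\Gamma(z+1)}{x!\;y!^a\;Q_a(y|x)^b}. \tag{4}$$

The weight $\nu$ depends on $\tau$ but not on $\lambda$. (A Gaussian counterpart of (4) is used in [9].) Since $Q_a(0|0)=u^{1/2}$, we have $\nu(0,0)=1$. By (2) and (3),

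$$\nu(x,y)\le u^{(x-2b\kappa)/a}\,v^y\,\frac{\Gamma(x+ay+1)}{x!\,a^{ay}\,y!\,(k)_y^{\,b}}. \tag{5}$$

For fixed $x$, Stirling's formula shows that the last fraction grows at most polynomially in $y$.

Fix $N\ge1$ and $\tau_1>0$, and put

$$R(\tau,\lambda)=\sum_{x\le N}\sum_{y\ge0}W(x,y).$$

By (5), the terms decay geometrically in $y$, uniformly on $[0,\tau_1]\times[0,\infty)$. Hence $R$ is continuous on this set and tends to $0$ as $\lambda\to\infty$, uniformly in $\tau$. Also

$$R(0,\lambda)=\sum_{x\le N}P(x|\lambda)\le1,\qquad R(\tau,0)=1. \tag{6}$$

It suffices to prove $R\le1$ and then let $N\to\infty$. From now on all sums are restricted to $x\le N$.

*Step 2: A differential inequality.* Fix $x$ and $\lambda$. Abbreviate $P_y=P(y|s\lambda)$, $Q_y=Q_a(y|x)$ and $\delta_y=\delta(x+ay)$. Omitting terms with index $-1$, we have

$$a\,\partial_\tau P_y=\mu(P_{y-1}-P_y),\qquad a\,\partial_\tau Q_y=\delta_{y-1}Q_{y-1}-\delta_yQ_y .$$

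With $\rho=P_y/Q_y$ it follows that

$$a\,\partial_\tau\big(P_y^aQ_y^{-b}\big)=a\mu P_{y-1}\rho^b-b\,\delta_{y-1}Q_{y-1}\rho^a+(b\delta_y-a\mu)P_y^aQ_y^{-b}.$$

For $B,C>0$, the maximum of $aB\rho^b-bC\rho^a$ over $\rho>0$ is $B^aC^{-b}$. Therefore

$$a\,\partial_\tau W(x,y)\le\mu^a\delta_{y-1}^{-b}\,W(x,y-1)+\Big(b\delta_y-a\mu-\frac{ab}2\Big)W(x,y).$$

We integrate over $[\tau-h,\tau]$ and sum over $x$ and $y$, which (5) permits. This gives

$$\limsup_{h\downarrow0}\frac{R(\tau,\lambda)-R(\tau-h,\lambda)}h\le\frac ba\sum_{x,y}W(x,y)\,L(\mu,\delta(z)), \tag{7}$$

where

$$L(\mu,d)=\frac{\mu^ad^{-b}-\mu}{b}+d-\mu-\frac a2 .$$

*Step 3: A majorant of $L$.* Define

$$f(z)=\frac{\Gamma(z+1)}{\Gamma(z+a)}\Big(1-\frac{b\kappa}{z+a}\Big)=\frac1{\Gamma(b)}\int_0^1t^z(1-t)^{b-1}\big[1-\kappa(1-t)\big]\,dt \tag{8}$$

and

$$g(z)=\frac{\mu^af(z)-\mu}{b}+z+\kappa-\mu .$$

Lemma A1 in the Appendix states that $(z+a/2+\kappa)^{-b}\le f(z)$, for $z\ge0$ if $a\ge2$ and for $z\ge1$ if $a<2$. In these ranges,

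$$L(\mu,z+a/2+\kappa)\le g(z). \tag{9}$$

Let $\xi$ be a standard exponential variable. For $\gamma>0$, the series for the incomplete gamma function reads

$$\sum_{n\ge0}P(n+\gamma|\mu)=1-\frac{e^{-\mu}\,E[(\mu+\xi)^{\gamma-1}]}{\Gamma(\gamma)}.$$

Using it with $\gamma=b$ and $\gamma=a$, we obtain

$$V(\mu):=\sum_{n\ge0}P(n|\mu)g(n)=\frac{e^{-\mu}}{\Gamma(a)}\,E\big[\kappa(\mu+\xi)^b-\mu(\mu+\xi)^{b-1}\big]\le\kappa. \tag{10}$$

Let $U$ be the sum of $W(x,y)\,[L(\mu,\delta(z))-g(z)]$ over the three pairs $(x,y)=(0,0),(1,0),(0,1)$. For every other pair, $z\ge2$ and $\delta(z)=z+a/2+\kappa$. So (9) gives

$$\sum_{x,y}W(x,y)L(\mu,\delta(z))\le\sum_{x,y}W(x,y)g(z)+U. \tag{11}$$

We also have

$$V(\mu)+U\le0. \tag{12}$$

For $a\ge2$, both terms are nonpositive by (9) and (10), since $\kappa=0$. For $1<a<2$, this is Lemma A2.

*Step 4: The maximum principle.* Suppose that $R>1$ somewhere. By Step 1, $e^{-\tau}(R-1)$ attains a positive maximum at some point $(\tau,\lambda)$. By (6), $\tau>0$ and $\lambda>0$. We evaluate $R$, $W$ and $\mu$ at this point.

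Since $P(z|t\mu)=P(z|\mu)\,t^ze^{-\mu(t-1)}$, the factorization (4) and maximality in $\lambda$ give

$$\sum_{x,y}W(x,y)\,t^z=e^{\mu(t-1)}R(\tau,t\lambda)\le R\sum_{n\ge0}P(n|\mu)\,t^n\qquad(t>0). \tag{13}$$

Both sides are finite for all $t>0$, hence differentiable, and they agree at $t=1$. Their derivatives at $t=1$ must agree as well, so $\sum W(x,y)\,z=R\mu$. Integrating (13) against the positive density in (8) gives

$$\sum_{x,y}W(x,y)f(z)\le R\sum_{n\ge0}P(n|\mu)f(n).$$

These two facts yield $\sum W(x,y)g(z)\le R\,V(\mu)$. By (10)–(12),

$$\sum_{x,y}W(x,y)L(\mu,\delta(z))\le R\,V(\mu)+U\le(R-1)V(\mu)\le\kappa(R-1).$$

The left side of (7) is thus at most $\kappa(R-1)$. On the other hand, maximality in $\tau$ gives $R(\tau-h,\lambda)-1\le e^{-h}(R-1)$, so the left side of (7) is at least $R-1$. Since $\kappa<1$, this is a contradiction. □

## 5. Minimaxity and Admissibility

We now show that no model has a smaller worst case. The argument also covers $d$ independent sources with rates $\lambda_i$ and exposures $r_i,s_i$. In that case $x$, $y$ and $\lambda$ are vectors, the Poisson probabilities in $S_a$ are products, and the model may pool all the counts.

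**Theorem 4** *For every $a>1$,*

$$\min_Q\sup_{\lambda}\mathcal E_a(\lambda;Q)=\frac12\log\Big(1+\frac{as}r\Big),$$

*and $Q_a$ attains the minimum. For $d$ independent sources the minimax value is $\frac12\sum_i\log(1+as_i/r_i)$. It is attained by the product of the corresponding models $Q_a$.*

The Bayes model for this loss is a normalized power mean of the sources [13]. We choose priors for which it is exactly negative binomial.

Proof: Let $\psi$ be the digamma function. For $t>-1/2$,

$$\log\frac{\Gamma(\frac12+t)}{\Gamma(\frac12)}=t\,\psi(\tfrac12)+\int_0^\infty(e^{-t\sigma}-1+t\sigma)\frac{e^{-\sigma/2}}{\sigma(1-e^{-\sigma})}\,d\sigma .$$

This classical formula is a Lévy–Khintchine representation (see [14] for its use with powers of moment sequences). Hence $a$ times its right side equals $\log E[e^{t\Lambda}]$ for some real random variable $\Lambda$. The positive variable $\Xi=ae^{\Lambda/a}$ has moments

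$$M(z)=E[\Xi^z]=a^z\left[\frac{\Gamma(\frac12+z/a)}{\Gamma(\frac12)}\right]^a,\qquad\text{so that}\qquad M(x+ay)=M(x)\,a^{ay}(k)_y^{\,a}.$$

Put $\phi_x=M(x)/x!$ and $\Phi(t)=\sum_x\phi_xt^x$. By Stirling's formula, $\phi_x\sqrt x$ has a positive finite limit. Thus, as $t\uparrow1$,

$$\Phi(t)\sim C(1-t)^{-1/2},\qquad\Phi'(t)=O\big((1-t)^{-3/2}\big) \tag{14}$$

for some $C>0$.

For $0<\theta<1$, define a measure $\pi_\theta$ on $\mu=(r+as)\lambda$ by $\int F\,d\pi_\theta=E[e^{\theta\Xi}F(\theta\Xi)]$. Its total mass is $\Phi(\theta)<\infty$. Let

$$N_\theta(y|x)=\frac{(k)_y}{y!}(1-\theta v)^k(\theta v)^y,\qquad\omega=\frac{u\theta}{1-\theta v}.$$

Then

$$\int P(x|u\mu)\,P(y|v\mu/a)^a\,d\pi_\theta=\phi_x(u\theta)^x\Big[\frac{(k)_y(\theta v)^y}{y!}\Big]^a=(1-\theta v)^{-a/2}\phi_x\,\omega^xN_\theta(y|x)^a. \tag{15}$$

For every model $Q$, it follows that

$$\int S_a(\lambda;Q)\,d\pi_\theta=(1-\theta v)^{-a/2}\big[\Phi(\omega)+\Delta_\theta(Q)\big], \tag{16}$$

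where

$$\Delta_\theta(Q)=\sum_x\phi_x\,\omega^x\Big[\sum_yN_\theta(y|x)^aQ(y|x)^{-b}-1\Big].$$

Each bracket in $\Delta_\theta$ is nonnegative by Jensen's inequality. Since $1-\omega=(1-\theta)/(1-\theta v)$, (14) gives

$$\sup_\lambda S_a(\lambda;Q)\ge(1-\theta v)^{-a/2}\frac{\Phi(\omega)}{\Phi(\theta)}\longrightarrow u^{-b/2}\qquad(\theta\uparrow1).$$

Together with Theorem 3, this proves the claim for one source.

For $d$ sources, $S_a$ is multiplicative on product models, which gives the upper bound. For the lower bound, use the product of the measures $\pi_\theta$ and apply (15) in each coordinate. The product of the $N_\theta$ is a probability distribution over $y$, so Jensen's inequality applies as before, for any $Q$. The resulting bound tends to $\prod_iu_i^{-b/2}$. □

For example, take $r=s=1$ and $a=2$. The model

$$P_T(y|x)=\frac{\big(\frac{x+1}2\big)_y}{y!}\Big(\frac13\Big)^{(x+1)/2}\Big(\frac23\Big)^y$$

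has expected $\chi^2$ divergence at most $\sqrt3-1$ for every Poisson source. No model achieves a smaller constant.

A minimax model might still be improvable at some rates at no cost elsewhere. For $a\ge2$, the next result rules this out.

**Theorem 5** *Let $a>1$ and consider one source. If $\mathcal E_a(\lambda;Q)\le\mathcal E_a(\lambda;P_T)$ for all $\lambda>0$, then $Q=P_T$. In particular, $P_T$ is both minimax and admissible for $a\ge2$.*

Proof: We use Blyth's method [15]. Summing the negative binomial series gives

$$\sum_yN_\theta(y|x)^aP_T(y|x)^{-b}=\chi^k,\qquad\chi=\frac{(1-\theta v)^a}{u^b(1-\theta^av)} .$$

Both $\log\chi$ and its derivative in $\theta$ vanish at $\theta=1$, so $\chi=1+O((1-\theta)^2)$. By (14),

$$\Delta_\theta(P_T)=\chi^{1/2}\Phi(\omega\chi^{1/a})-\Phi(\omega)=O\big((1-\theta)^{1/2}\big).$$

The hypothesis and (16) imply $\Delta_\theta(Q)\le\Delta_\theta(P_T)\to0$. For each $x$ we have $\phi_x\omega^x\to\phi_x>0$, so the corresponding bracket in $\Delta_\theta(Q)$ tends to zero. Since $N_\theta\to P_T$ pointwise, Fatou's lemma gives

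$$\sum_yP_T(y|x)^aQ(y|x)^{-b}\le1.$$

The equality case of Jensen's inequality now forces $Q(\cdot|x)=P_T(\cdot|x)$. □

## 6. Large and Small Orders

### 6.1. Guarantees at High Confidence

Large orders control the Kullback–Leibler divergence for the count actually observed. For $0<\eta<1$, let $T(\eta)$ be the infimum of all $t$ for which some model satisfies

$$\Pr\nolimits_{x}\big\{D_{KL}[P(y|s\lambda)\|Q(y|x)]>t\big\}\le\eta\qquad\text{for all }\lambda>0 .$$

**Theorem 6** *Put $\ell=\log(1/\eta)$ and $K=s\ell/r$. Then*

$$\log K-\frac12\log\Big(2\pi e\big(K+\tfrac1{12}\big)\Big)\le T(\eta)\le\frac12\log\Big(1+\frac sr+2K\Big)+\frac12 .$$

*In particular, for fixed $r,s$, we have $T(\eta)=\frac12\log\log(1/\eta)+O(1)$ as $\eta\to0$.*

Proof: For the upper bound, take $Q_a$ with $a=1+2\ell$ and combine (1), Theorem 3 and Markov's inequality.

For the lower bound, note that $x=0$ has probability greater than $\eta$ whenever $s\lambda<K$. Any valid threshold $t$ must therefore satisfy $D_{KL}[P(y|\mu)\|Q(y|0)]\le t$ for all $\mu\in(0,K)$. Average this uniformly over $\mu$. The average is at least the entropy of the mixture minus the average entropy of its components.

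The mixture gives each $y$ probability at most $1/K$, so its entropy is at least $\log K$. An integer variable of variance $\mu$ has entropy at most $\frac12\log(2\pi e(\mu+\frac1{12}))$. This standard bound follows by adding an independent uniform variable on $(0,1)$ and comparing with a Gaussian. The claim follows. □

The models of Theorem 1 behave quite differently. For every $\beta\ge0$, $P_R(y|0,\beta)\le2^{-y}$. Their divergence after observing $x=0$ is therefore at least $\lambda\log2-O(\log\lambda)$ for large $\lambda$. Taking $\lambda$ just below $\ell$, we see that they need a threshold of at least $(\log2-o(1))\log(1/\eta)$.

### 6.2. Orders Close to Zero

For a Gaussian mean observed with variance $1/r$ and predicted with variance $1/s$, the minimax value is $\frac12\log(1+as/r)$ for all $0<a<1$ [9]. For Poisson sources this is false.

**Theorem 7** *For all $r,s>0$ there is $a_0>0$ such that*

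$$\inf_Q\sup_\lambda\mathcal E_a(\lambda;Q)>\frac12\log\Big(1+\frac{as}r\Big)\qquad(0<a<a_0).$$

Proof: Assume $r=1$ and denote the left side by $\mathcal E_a^*$. For $0<a<1$, $S_a(\lambda;Q)$ is continuous at $\lambda=0$, so we may use a prior with an atom there. Give mass $\epsilon\in(0,1)$ to $0$, and mass $1-\epsilon$ to the gamma distribution with shape $3/4$ and rate $\beta$. Let $p(x)$ be the marginal law of $x$.

We have $\mathcal E_a\ge1-S_a$, so Hölder's inequality gives

$$\mathcal E_a^*\ge\sum_xp(x)\,(1-B_x^a),\qquad B_x=\sum_y\big(E[P(y|s\lambda)^a\,|\,x]\big)^{1/a}\le1 .$$

As $a\downarrow0$, the power means in $B_x$ decrease to geometric means. For $x\ge1$ this gives

$$-\log B_x\to s\big(E[\lambda|x]-e^{E[\log\lambda|x]}\big)=\frac s{1+\beta}\Big(x+\frac34-e^{\psi(x+3/4)}\Big).$$

For $x=0$, the atom makes every geometric mean with $y\ge1$ vanish, so $-\log B_0\to sE[\lambda|x=0]$. Apply Fatou's lemma and then let $\epsilon\to0$. We obtain

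$$\liminf_{a\downarrow0}\frac{\mathcal E_a^*}a\ge\frac s{1+\beta}\Big[\frac34p_0+\sum_{x\ge1}p_x\Big(x+\frac34-e^{\psi(x+3/4)}\Big)\Big], \tag{17}$$

where $p_x$ is the marginal law under the gamma prior. Here $p_0=(\beta/(1+\beta))^{3/4}$ and $p_x\le p_0\,(3/4)_x/x!$.

Letting $a\downarrow1$ in (19) of the Appendix gives $\psi(w+\frac12)\le\log w+1/(24w^2)$ for $w\ge\frac12$. With $w=x+\frac14$ and $x\ge1$,

$$e^{\psi(x+3/4)}\le\frac{w}{1-1/(24w^2)}\le x+\frac14+\frac1{24x}.$$

Moreover,

$$\sum_{x\ge1}\frac{(3/4)_x}{x\cdot x!}=\int_0^1\frac{(1-t)^{-3/4}-1}t\,dt\le\int_0^1(1-t)^{-3/4}dt=4 .$$

The right side of (17) is therefore at least $\frac s{1+\beta}\big(\frac12+\frac{p_0}{12}\big)$. For small $\beta$ this exceeds $s/2$, because $p_0\sim\beta^{3/4}$. Since $\frac12\log(1+as)\le as/2$, the theorem follows. □

## 7. Discussion and Conclusion

We have determined exactly how well a Poisson source can be learnt from one count under every Rényi criterion of order $a>1$. In the equal exposure setting of [1], the answer is $\frac12\log_2(1+a)$ bits. The bound holds at all rates, including arbitrarily small ones, and it controls the tail of the loss. At confidence $1-\eta$ it reduces the guaranteed Kullback–Leibler divergence from order at least $\log(1/\eta)$ to the optimal $\frac12\log\log(1/\eta)+O(1)$.

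The expected Kullback–Leibler divergence appears as a limit. By (1), letting $a\downarrow1$ in Theorem 3 gives $\inf_Q\sup_\lambda\mathcal E_1\le\frac12\log(1+s/r)$, which meets the lower bound in Theorem 2.

Two questions are left open. We have not determined whether $Q_a$ is admissible for $1<a<2$. We also do not know for which orders in $(0,1)$ the minimax formula holds; Theorem 7 shows only that it fails near zero.

## Appendix A

When $1<a<2$ we write $c=2-a=1-b$, so that $\kappa=c/7$. The first lemma is a gamma ratio inequality of the kind studied by Kershaw [16].

**Lemma A1** *The inequality $(z+a/2+\kappa)^{-b}\le f(z)$ holds for $z\ge0$ if $a\ge2$, and for $z\ge1$ if $1<a<2$. In the latter case,*

$$A:=\frac{\Gamma(a)(2/a)^b-1}b\in\Big[0,\frac c8\Big].$$

Proof: Put $w=z+a/2$ and

$$J(z)=\frac1b\log\frac{\Gamma(z+a)}{\Gamma(z+1)}-\log w .$$

Then $J(z)\to0$ as $z\to\infty$. With $q=2w+1$,

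$$J(z)-J(z+1)=\log\frac{q+1}{q-1}-\frac1b\log\frac{q+b}{q-b}=\sum_{j\ge1}\frac{2(1-b^{2j})}{(2j+1)\,q^{2j+1}}. \tag{18}$$

If $a\ge2$, every term is nonpositive. Hence $J\le0$, which is the claim in this case.

Let $1<a<2$. The terms are now positive, and $1-b^{2j}\le j(1-b^2)=jac$. So (18) is at most

$$\frac{2ac}3\,\frac q{(q^2-1)^2}=\frac{ac}{24}\Big[\frac1{w^2}-\frac1{(w+1)^2}\Big].$$

Summing over $z,z+1,\dots$ gives

$$0\le J(z)\le\frac{ac}{24w^2}\qquad(z\ge0). \tag{19}$$

Put $h=a/(2w)$, so that $z+a=w(1+h)$. By (19),

$$w^bf(z)=e^{-bJ(z)}\Big(1-\frac{b\kappa}{z+a}\Big)\ge1-\frac{b\kappa}w\Big(\frac{7h}{12}+\frac1{1+h}\Big).$$

By Taylor's theorem,

$$\Big(1+\frac\kappa w\Big)^{-b}\le1-\frac{b\kappa}w(1-\kappa h).$$

Comparing the two bounds, it suffices to have $1/(1+h)\ge\kappa+7/12$. For $z\ge1$ we have $h\le a/(2+a)$, and indeed

$$\frac1{1+h}\ge\frac12+\frac1{4+2b}\ge\frac34-\frac b8\ge\frac{1-b}7+\frac7{12}.$$

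It remains to bound $A=(e^{bJ(0)}-1)/b\ge0$. At $z=0$ we have $q=2+b$, and

$$1-b^{2j}=c(1+b)(1+b^2+\dots+b^{2j-2})\le c(1+b)^j\le c(q/2)^{2j+1}.$$

So (18) gives $J(0)-J(1)\le c(\log3-1)$. By (19), $J(1)\le ac/(6(2+a)^2)\le c/48$. Thus $J(0)\le0.12c$ and $bJ(0)\le0.03$. Finally, $A\le J(0)\,e^{0.03}\le c/8$. □

**Lemma A2** *For $1<a<2$, inequality (12) holds for all $\tau,\mu>0$.*

Proof: We first bound the weights $\nu_1=\nu(1,0)$ and $\nu_a=\nu(0,1)$. Since $Q_a(0|1)=u^{\delta(1)/a}$, (4) gives $\nu_1=u^{(1-2b\kappa)/a}\in[u,1]$. Next,

$$Q_a(1|0)=\frac{u^{1/2}}2\,I,\qquad I=\int_0^\tau e^{-(1+2\kappa/a)t}\,dt\in\Big[\frac v{1+2\kappa/a},\,v\Big].$$

Hence $\nu_a=v(1+bA)(v/I)^b$, which lies between $v$ and $(1+b/8)(1+2b/7)\le a$. Altogether,

$$\nu_1\le1,\qquad\nu_a\le a,\qquad\nu_1+\nu_a\ge1. \tag{20}$$

The contribution of the pair $(0,0)$ to $U$ is

$$U_0=e^{-\mu}\Big[\frac{\mu^a(A+\kappa/a)}{\Gamma(a)}-\kappa\Big].$$

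We have $\Gamma(a)=E[\xi^b]$ and $(\mu+\xi)^b-\xi^b\le\mu(\mu+\xi)^{b-1}$. By Jensen's inequality, $E[(\mu+\xi)^{b-1}]\ge(\mu+1)^{b-1}$. So (10) and Lemma A1 give

$$\Gamma(a)e^\mu\,(V(\mu)+U_0)\le-(1-\kappa)\mu(\mu+1)^{b-1}+\kappa\mu^a\Big(\frac78+\frac1a\Big). \tag{21}$$

The derivative $\partial L/\partial d=1-(\mu/d)^a$ is concave in $d$. For $z\in\{1,a\}$, (9) and the midpoint bound for the integral of a concave function yield

$$L(\mu,\delta(z))-g(z)\le\kappa\big[1-(\mu/m_z)^a\big],\qquad m_z=z+\frac a2+\frac{3\kappa}2. \tag{22}$$

Explicitly, $m_1=(12+2b)/7$ and $m:=m_a=(12+9b)/7$. We will use

$$m_1\le\min(2,m),\qquad m\ge\frac{12}7,\qquad cm\le\frac{12}7,\qquad\frac am\le\frac23,\qquad\frac1a\le\Gamma(a)\le1. \tag{23}$$

Put $G=(1+1/\mu)^b$ and note that $(1-\kappa)/\kappa\ge6/c$. By (21) and (22), the quantity $\Gamma(a)e^\mu(V(\mu)+U)/(\kappa\mu^a)$ is at most

$$H=-\frac{6G}{c(\mu+1)}+\frac78+\frac1a+\nu_1\Gamma(a)\mu^{-b}\Big[1-\Big(\frac\mu{m_1}\Big)^a\Big]+\frac{\nu_a}a\Big[1-\Big(\frac\mu m\Big)^a\Big].$$

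We show that $H<0$.

*Case $\mu\le m$.* Both square brackets are at most $a(1-\mu/m)$, which is nonnegative. By (20) and (23), both of their coefficients are at most $G$. Since also $G\ge1$,

$$\frac HG\le-\Big[\frac6{c(\mu+1)}+\frac{2a(\mu+1)}m\Big]+\frac78+\frac1a+2a+\frac{2a}m\le-2\sqrt{7a}+\frac{53}{24}+\frac1a+2a .$$

The last step uses the arithmetic–geometric mean inequality and (23). The right side is convex in $a$. It is below $-0.08$ at $a=1$ and below $-0.77$ at $a=2$, so it is negative on $[1,2]$.

*Case $\mu\ge m$.* Put $t=\mu/m_1\ge1$. Since $m_1^b\le2^b\le a$,

$$\mu^{-b}(1-t^a)=m_1^{-b}(t^{-b}-t)\le\frac{1-t}a\le\frac1a\Big(1-\frac\mu m\Big)\le0 .$$

Also $1-(\mu/m)^a\le a(1-\mu/m)$. By (20) and (23), the last two terms of $H$ therefore sum to at most $a^{-2}(1-\mu/m)$. Consequently,

$$aH\le-\Big[\frac{6a}{c(\mu+1)}+\frac{\mu+1}{am}\Big]+\frac{7a}8+1+\frac1a\Big(1+\frac1m\Big)\le-\sqrt{14}+\frac{7a}8+1+\frac{19}{12a}.$$

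The right side is again convex in $a$. It is below $-0.28$ at $a=1$ and below $-0.19$ at $a=2$, so it is negative on $[1,2]$. □
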